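# Ex-ante efficiency of stable matchings in large random markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable matching is Pareto efficient ex post, but a lottery over matchings may dominate it. We ask whether this happens in a large market with $n$ men, $n$ women and i.i.d. utilities. The answer depends on the tail index $\alpha$ of the utility distribution. For bounded distributions that satisfy a regularity condition and have $\alpha\ge2$, with high probability every stable matching is ex-ante Pareto efficient. When $\alpha$ is below a positive constant, as it is for logit and normal utilities, with high probability none is. The number of couples needed for an improvement changes at $\alpha=0$. Any fixed fraction of the market suffices when $\alpha\le0$, while for regular distributions with $\alpha>0$ a small enough fraction does not. We leave open whether the whole market can improve at intermediate indices, which include the uniform distribution.

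## 1 Introduction

We study whether a lottery can improve on a stable matching in a typical marriage market. A clearinghouse usually collects rankings, and it defends its outcome on the grounds that no other matching is better for everyone. But the agents also have preferences over lotteries. Each of them may accept some risk of a worse partner in return for a chance at a better one. Lotteries thus allow agents to compensate each other in markets where money is ruled out.

Echenique and Galichon (2017) show that this can matter. They exhibit a market with three couples in which everyone prefers a lottery to a stable matching. They also show that any stable matching becomes immune to lotteries, and even to transfers, once utilities are chosen to suit it. Neither result says what to expect when the utilities are not chosen by the analyst.

We draw all utilities independently from a distribution $F$ and let the market grow. Rankings are then uniformly random, whatever $F$ is. So we can change the cardinal content of preferences while keeping the stable matchings fixed. We classify distributions by their tail index $\alpha$. If a partner in the top fraction $t$ of the population is worth $1-t^\alpha$, the index is $\alpha$. Logit and normal utilities have index zero.

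Both extremes occur. Suppose that utilities are bounded, satisfy a regularity condition, and have $\alpha\ge2$. Then, with probability tending to one, *every* stable matching is ex-ante Pareto efficient (Theorem 3). Efficiency here is exact: no lottery helps a single agent without hurting another. Suppose instead that $\alpha$ is below a certain positive constant. Then, with probability tending to one, *no* stable matching is ex-ante efficient (Theorem 4). With logit utilities, a lottery can give almost all agents an arbitrarily large gain while hurting nobody.

We do not locate the passage from one regime to the other, and the uniform distribution lies between them. We do find a sharp answer for small groups (Theorem 5). When $\alpha\le0$, every group containing a fixed fraction of the couples can improve by a lottery among its own members. For regular distributions with $\alpha>0$, the uniform included, no group below a certain positive fraction of the market can do so.

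Stability is due to Gale and Shapley (1962). The closest results on its relation to ex-ante efficiency are those of Echenique and Galichon (2017) and Doğan and Yıldız (2016), who construct supporting utilities for a given outcome. For large markets, Lee and Yariv (2014) and Che and Tercieux (2019) study whether stable matchings are approximately efficient. Approximate efficiency does not settle our question, since a vanishing loss of welfare may or may not be recoverable without hurting anyone. Ortega, Ziegler, Arribillaga and Zhao (2024) show that almost all students can be made better off in a random school choice problem. There only one side's welfare counts, and no lottery is needed. Menzel (2015) describes stable outcomes in large markets with logit-type tails. To our knowledge, exact ex-ante efficiency for both sides has not been studied in random markets.

## 2 The Random Marriage Problem

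### 2.1 The model

There are $n$ men and $n$ women, each side labeled $1,\dots,n$. If man $i$ marries woman $j$, he obtains $U(i,j)$ and she obtains $V(i,j)$. These $2n^2$ numbers are independent draws from a distribution $F$ that is continuous and whose support is an interval. Let $\varphi(t)=F^{-1}(1-t)$. We write
$$U(i,j)=\varphi(X_{ij}),\qquad V(i,j)=\varphi(Y_{ij}),$$
where the *quantiles* $X_{ij},Y_{ij}$ are independent and uniform on $(0,1)$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$, with $F$ fixed.

### 2.2 Solution concepts

A matching is a bijection from men to women. After relabeling, we may take it to be $\sigma_0(i)=i$, and we call man $i$ and woman $i$ *couple* $i$. The matching is *stable* if no pair has both $U(i,j)>U(i,i)$ and $V(i,j)>V(j,j)$.

A *lottery* is a bistochastic matrix $\pi$. It *dominates* $\sigma_0$ if
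$$\sum_j\pi_{ij}U(i,j)\ge U(i,i)\ \text{ for all } i,\qquad \sum_i\pi_{ij}V(i,j)\ge V(j,j)\ \text{ for all } j,$$
with some inequality strict. An undominated matching is *ex-ante Pareto efficient*. A set $B$ of couples *can improve* if some dominating lottery has $\pi_{ii}=1$ for all $i\notin B$.

By Theorem 7(d) of Echenique and Galichon (2017), $\sigma_0$ is ex-ante Pareto efficient if and only if there are weights $\lambda_i,\mu_j>0$ and numbers $T_i$ such that
$$\lambda_i\big(U(i,j)-U(i,i)\big)+\mu_j\big(V(i,j)-V(j,j)\big)\le T_i-T_j\quad\text{for all }i,j.\tag{2.1}$$
A variation on their Example 10 shows why rankings cannot decide the matter.

**Example 1.** Take three couples, with indices modulo 3, and let $g>0$. Spouses give each other utility zero, and
$$U(i,i+1)=V(i,i-1)=g,\qquad U(i,i-1)=V(i,i+1)=-1.$$
The rankings do not depend on $g$, and $\sigma_0$ is stable. If $g\le1$, then (2.1) holds with unit weights and $T=0$. If $g>1$, everyone prefers a coin toss between the two cyclic shifts.

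### 2.3 Tails

In a large market most agents marry near the top of their lists. The role of $g$ is therefore played by the upper tail of $F$.

**Definition 2.** (i) $F$ has *tail index* $\alpha\in\mathbf R$ if there is a positive scale function $\gamma$ such that, for every $r>0$,
$$\lim_{t\downarrow0}\frac{\varphi(rt)-\varphi(t)}{\gamma(t)}=\frac{1-r^\alpha}{\alpha}.\tag{2.2}$$
For $\alpha=0$ the right side is read as $-\log r$.

(ii) For $\alpha>0$, $F$ is *$\alpha$-regular* if its support is a bounded interval with upper endpoint $\bar u$, it has a continuous positive density in the interior, and the function
$$\frac{(\bar u-u)F'(u)}{1-F(u)}$$
is bounded and tends to $1/\alpha$ as $u\uparrow\bar u$.

Part (i) is the usual domain-of-attraction condition, with extreme value index $-\alpha$ (de Haan and Ferreira, 2006). The normal and lognormal distributions have index $0$. So do the Gumbel (logit), logistic and exponential distributions, for which one can take $\gamma=1$. Pareto distributions have negative index.

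An $\alpha$-regular distribution has tail index $\alpha$. The basic example is $\varphi(t)=1-t^\alpha$, which gives the uniform distribution at $\alpha=1$ and quadratic loss at $\alpha=2$.

## 3 Stability and ex-ante efficiency

Our main result is that quadratic loss is enough to rule out every improving lottery.

**Theorem 3.** *If $F$ is $\alpha$-regular with $\alpha\ge2$, then w.h.p. every stable matching is ex-ante Pareto efficient.*

By (2.1), w.h.p. each stable matching can then be sustained in the transferable-utility model of Shapley and Shubik (1971), after a linear rescaling of each agent's utility. Example 1 shows that this is false for general markets. By Jensen's inequality, the theorem survives if any of the agents become more risk averse.

The conclusion is reversed for longer tails.

**Theorem 4.** *(i) There is an absolute constant $\alpha_0>0$ such that, if $F$ has tail index $\alpha<\alpha_0$, then w.h.p. no stable matching is ex-ante Pareto efficient.*

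*(ii) Let $F$ have tail index $\alpha\le0$, and fix $\varepsilon\in(0,1)$ and $G>0$. Then w.h.p. every stable matching is dominated by a lottery under which all but at most $\varepsilon n$ agents gain at least $G\gamma(t)$, where $t$ is the quantile of the agent's current partner.*

With logit utilities $\gamma=1$, so the gain in (ii) is any prescribed number of utility units.

To see the reason, consider a pair whose marriage would multiply the man's quantile by $r<1$ and the woman's by $s>1$. Stability places no restriction on such pairs, and they are spread evenly over the $(r,s)$ plane. By (2.2), his scaled gain exceeds her scaled loss when $r^\alpha+s^\alpha<2$, for $\alpha>0$. This region is bounded. At $\alpha=0$ the condition becomes $rs<1$, and the region has infinite area. Favorable trades are then so plentiful that no choice of weights and transfers in (2.1) can block them all.

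Whether stable matchings are ex-ante efficient for $\alpha_0\le\alpha<2$ remains open. We have not tried to optimize either constant.

## 4 The size of an improving group

In Example 1, three couples can arrange an improvement by themselves. Our last result says when a small part of a large market can do the same.

**Theorem 5.** *(i) Let $F$ have tail index $\alpha\le0$. For every $\varepsilon>0$, w.h.p., in every stable matching, every set of at least $\varepsilon n$ couples can improve.*

*(ii) Let $F$ be $\alpha$-regular with $\alpha>0$. There is $\varepsilon>0$ such that w.h.p., in every stable matching, no set of at most $\varepsilon n$ couples can improve.*

Thus with uniform utilities, if a stable matching can be improved at all, the lottery must involve a positive fraction of the market.

The proof of (ii) is also the first half of the proof of Theorem 3. It shows that, once a few exceptional cycles are removed, the probability that an improving lottery reassigns cannot be concentrated on a small set of couples. It is then enough to solve (2.1) approximately, which we do by a recursion in which each man chooses among four weights.

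## References

Aldous, D. and J. M. Steele (2004). The objective method: probabilistic combinatorial optimization and local weak convergence. In *Probability on Discrete Structures*. Springer.

Ashlagi, I., M. Braverman and G. Zhao (2023). Welfare distribution in two-sided random matching markets. arXiv:2302.08599.

Brooks, J. K. and R. V. Chacon (1980). Continuity and compactness of measures. *Advances in Mathematics* 37.

Che, Y.-K. and O. Tercieux (2019). Efficiency and stability in large matching markets. *Journal of Political Economy* 127.

de Haan, L. and A. Ferreira (2006). *Extreme Value Theory: An Introduction*. Springer.

Doğan, B. and K. Yıldız (2016). Efficiency and stability of probabilistic assignments in marriage problems. *Games and Economic Behavior* 95.

Echenique, F. and A. Galichon (2017). Ordinal and cardinal solution concepts for two-sided matching. *Games and Economic Behavior* 101. We use the numbering of arXiv:2102.04337.

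Gale, D. and L. S. Shapley (1962). College admissions and the stability of marriage. *American Mathematical Monthly* 69.

Knuth, D. E. (1976). *Mariages stables*. Presses de l'Université de Montréal.

Lee, S. and L. Yariv (2014). On the efficiency of stable matchings in large markets. Working paper.

Menzel, K. (2015). Large matching markets as two-sided demand systems. *Econometrica* 83.

Ortega, J., G. Ziegler, R. P. Arribillaga and G. Zhao (2024). The large and likely inefficiency of stable matching mechanisms. arXiv:2407.19831.

Pittel, B. (1989). The average number of stable matchings. *SIAM Journal on Discrete Mathematics* 2.

Pittel, B. (1992). On likely solutions of a stable marriage problem. *Annals of Applied Probability* 2.

Shapley, L. S. and M. Shubik (1971). The assignment game I: the core. *International Journal of Game Theory* 1.

## A Appendix: Proofs

### A.1 Preliminaries

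The *profile* of $\sigma_0$ consists of the quantiles $x_i=X_{ii}$ and $y_i=Y_{ii}$. Let $\bar x,\bar y$ be their averages, and put $\xi_i=x_i/\bar x$ and $\zeta_i=y_i/\bar y$. The first lemma is a version of results of Pittel (1992) and Ashlagi, Braverman and Zhao (2023). We prove it by the integral method of Knuth (1976) and Pittel (1989).

**Lemma 6.** *There are sets of profiles, called typical, such that w.h.p. every stable matching has a typical profile, and such that uniformly over typical profiles*
$$n\bar x\bar y\to1,\qquad \max_i\max(\xi_i,\zeta_i)\le\log^2n,\qquad \frac1n\sum_i\xi_i^a\zeta_i^b\to a!\,b!$$
*for all fixed integers $a,b\ge0$.*

**Proof.** Put $z=n^2\bar x\bar y$ and $D=\sum_i x_iy_i$. By Cauchy–Schwarz, $\sum_{i\ne j}x_i^2y_j^2\ge D^2-D$. Given the profile, $\sigma_0$ is therefore stable with probability
$$\prod_{i\ne j}(1-x_iy_j)\le\exp\big(-z+D-\tfrac12(D^2-D)\big)\le e^{9/8-z}.$$
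Use the coordinates $S=\sum_i x_i$, $z$, $\xi$, $\zeta$. Lebesgue measure becomes $z^{n-1}\,dz\,dS/(S\,(n-1)!^2)$ times the uniform laws of $\xi$ and $\zeta$ on their simplices, and $z/n\le S\le n$. So the expected number of stable matchings with $(z,\xi,\zeta)$ in a set $E$ is at most
$$e^{9/8}\,n\,\mathbf E\big[\log^+(n^2/z)\,\mathbf 1_E\big].$$
In this expectation $z,\xi,\zeta$ are independent, $z$ is a sum of $n$ independent standard exponentials, and each of $\xi,\zeta$ is a vector of such exponentials divided by its average.

Under this law each of the stated conditions, with any fixed tolerance, fails with probability $O(n^{-10})$, by Markov's inequality applied to a high moment. By Cauchy–Schwarz, the expected number of stable matchings that violate it tends to zero. Now let the tolerances shrink, and the number of conditions grow, slowly enough. ∎

For typical profiles, the empirical law of $(\xi_i,\zeta_i)$ converges to that of two independent standard exponentials. In particular $\bar x\le1/\max_i\xi_i\to0$, and likewise $\bar y\to0$.

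We regard the couples as the vertices of a complete directed graph. The edge $e=(i,j)$, $i\ne j$, belongs to man $i$ and woman $j$. Its *ratios* and its *height* are
$$r_e=X_{ij}/x_i,\qquad s_e=Y_{ij}/y_j,\qquad \omega_e=\log\max(r_e,s_e).$$
Ignoring ties, stability says that all heights are positive. Let $\Gamma_K$ be the graph of edges with height at most $K$. Paths and cycles are directed and simple, and their height is the sum of the heights of their edges.

Let $\mathbf P_*$ denote probability conditional on a typical profile and on the stability of $\sigma_0$. Under $\mathbf P_*$ the pairs $(r_e,s_e)$ are independent, with constant density
$$\frac{x_iy_j}{1-x_iy_j}=(1+o(1))\frac{\xi_i\zeta_j}{n}\quad\text{on }\big([0,1/x_i]\times[0,1/y_j]\big)\setminus[0,1]^2.\tag{A.1}$$
Call an event *negligible* if its $\mathbf P_*$-probability is $o(1/(n\log n))$, uniformly over typical profiles. The expected number of stable matchings is asymptotic to $e^{-1}n\log n$ (Pittel, 1989). Hence w.h.p. a given negligible event occurs for no stable matching.

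We also use two facts about (2.2). The convergence is locally uniform in $r$, by monotonicity. The limit $\int_r^1t^{\alpha-1}dt$ is nonincreasing in $\alpha$.

### A.2 Proof of Theorem 4 and Theorem 5(i)

In this subsection, let
$$p_{ij}=\frac{U(i,j)-U(i,i)}{\gamma(x_i)},\qquad q_{ij}=\frac{V(i,j)-V(j,j)}{\gamma(y_j)}.$$

**Lemma 7.** *For $\varepsilon\in(0,1)$ and $G\ge0$ there is $\alpha(\varepsilon,G)>0$ with the following property. If $F$ has tail index below $\alpha(\varepsilon,G)$, then w.h.p. no stable matching admits a set $B$ of at least $\varepsilon n$ couples, numbers $T_i$, and weights $\lambda_i,\mu_i\ge0$, such that $\min_B\lambda\ge1$ or $\min_B\mu\ge1$, and*
$$\lambda_ip_{ij}+\mu_jq_{ij}\le T_i-T_j+G\quad\text{for all distinct }i,j\in B.\tag{A.2}$$

**Proof.** Choose $A$ so that, for large $n$, all but $\varepsilon n/2$ couples have $\xi_i,\zeta_i\in[1/A,A]$. Call these couples central. The area of
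$$D=\{(r,s):\ 1/L\le r<1<s\le L,\ \ rs\le e^{-G-3}\}$$
tends to infinity with $L$. Fix $L$ so that it exceeds $400A^2/\varepsilon^2$.

Take two disjoint sets of at least $\varepsilon n/10$ central couples. By (A.1), the probability that no edge from the first to the second has its ratios in $D$ is at most $e^{-2n}$. There are at most $4^n$ pairs of sets. So outside a negligible event, every such pair is joined by an edge with $(r,s)\in D$, and similarly by one with $(s,r)\in D$.

Choose $\alpha(\varepsilon,G)>0$ so that $(1-r^\alpha)/\alpha\ge-\log r-\frac12$ on $[1/L,L]$ for all smaller $\alpha$. Central couples have $x_i,y_i\to0$. By (2.2), for large $n$ all the edges just found satisfy $p+q\ge G+1$.

Suppose that (A.2) holds. Sort the central couples of $B$ by $T$, and split them into a lower and an upper half. Let $\lambda^*$ be a median of $\lambda$ on the lower half, and $\mu^*$ a median of $\mu$ on the upper half. Then $\max(\lambda^*,\mu^*)\ge1$.

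If $\lambda^*\ge\mu^*$, take an edge with $(r,s)\in D$ from a lower couple with $\lambda_i\ge\lambda^*$ to an upper couple with $\mu_j\le\mu^*$. Since $p_{ij}>0>q_{ij}$,
$$\lambda_ip_{ij}+\mu_jq_{ij}\ge\lambda^*(p_{ij}+q_{ij})>G\ge T_i-T_j+G,$$
a contradiction. If $\lambda^*<\mu^*$, argue in the same way with an edge such that $(s,r)\in D$, $\lambda_i\le\lambda^*$ and $\mu_j\ge\mu^*$. ∎

If a set $B$ cannot improve, apply (2.1) to the submarket that it forms. After rescaling, we obtain (A.2) with $G=0$ and all weights at least one. This proves Theorem 5(i). It also proves Theorem 4(i), with $\alpha_0=\alpha(1/2,0)$.

For Theorem 4(ii), let $g(\pi)\in\mathbf R^{2n}$ list the agents' expected values of $p$ or $q$ under $\pi$. It suffices to find a lottery with $g(\pi)$ in
$$\mathcal C=\Big\{g\ge0:\ \sum_k(2G-g_k)^+\le\varepsilon Gn\Big\}.$$
Suppose that there is none. The set $\mathcal C$ is closed, convex and upward closed. So there is a vector $\theta=(\lambda,\mu)\ge0$ with
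$$0\le\max_\pi\theta\cdot g(\pi)<\inf_{g\in\mathcal C}\theta\cdot g.$$
Let $J$ consist of the $\lfloor\varepsilon n/2\rfloor$ agents with the largest weights. The vector equal to $0$ on $J$ and to $2G$ elsewhere belongs to $\mathcal C$. Hence $\min_J\theta>0$. Normalizing this minimum to one gives $\max_\pi\theta\cdot g(\pi)<4Gn$.

By duality for the assignment problem, there are $u_i,v_j$ with
$$u_i+v_j\ge\lambda_ip_{ij}+\mu_jq_{ij}\ \text{ for all } i,j,\qquad\sum_i(u_i+v_i)<4Gn.$$
Taking $i=j$ shows that $u_i+v_i\ge0$. So at most $\varepsilon n/10$ couples have $u_i+v_i>40G/\varepsilon$. The set $J$ contains at least $\varepsilon n/5$ agents from one side. Among their couples, at least $\varepsilon n/10$ have $u_i+v_i\le40G/\varepsilon$. These couples satisfy (A.2) with $T=u$ and with $40G/\varepsilon$ in place of $G$. This contradicts Lemma 7. ∎

### A.3 Proof of Theorem 5(ii)

From now on $F$ is $\alpha$-regular. Put $\psi=\bar u-\varphi$. The elasticity $t\psi'(t)/\psi(t)$ tends to $\alpha$ as $t\downarrow0$, and it is bounded below by some $c\in(0,1]$. We now measure the *gains* on an edge $e=(i,j)$ by
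$$p_e=1-\frac{\psi(X_{ij})}{\psi(x_i)},\qquad q_e=1-\frac{\psi(Y_{ij})}{\psi(y_j)}.$$
Both are at most $1$. The agent with the larger ratio is the *loser* of the edge. The loser's gain is at most $1-e^{c\omega_e}\le-c\omega_e$.

A *circulation* is a nonnegative function $\pi$ on edges whose outflow and inflow agree at each couple. The off-diagonal part of a dominating lottery is a nonzero circulation satisfying
$$\sum_{j\ne i}\pi_{ij}p_{ij}\ge0\ \text{ for all } i,\qquad\sum_{i\ne j}\pi_{ij}q_{ij}\ge0\ \text{ for all } j.\tag{A.3}$$

The area element of the $(r,s)$ plane at height $\omega$ is $2e^{2\omega}d\omega$. Let $\rho=e^{-100/c}$. Choose $\eta\in(0,c/3)$, and then $\eta'>0$, so small that the *cost*
$$w(\omega)=c\omega-\eta-\mathbf 1\{\omega\le\eta'\}$$
satisfies
$$\int_0^\infty e^{-w(\omega)/\eta}\,2e^{2\omega}d\omega\le\frac{2e}{c/\eta-2}+e^{1+1/\eta}(e^{2\eta'}-1)\le\frac\rho2.$$
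Write $w_e=w(\omega_e)$. A path or cycle is *light* if its total cost is at most zero. We record three bounds.

- A light path or cycle with $\ell$ edges has height at most $2\ell/c$.
- The ratio vectors that make $\ell$ given edges light have volume at most $(\rho/2)^\ell$.
- The ratio vectors that give $k$ edges a total height of at most $t$ have volume at most $e^{6t}2^{-k}$, because $\int_0^\infty e^{-6\omega}2e^{2\omega}d\omega=\frac12$.

Let $Z$ be the set of couples that lie on light cycles. A *link* is a path or cycle with at least one edge that starts and ends in $Z$, has no other vertex in $Z$, and uses no edge of a light cycle. Put $\ell_n=(c/25)\log n$ and $\Delta_n=(\log n)^{1/3}$.

**Lemma 8.** *Fix $K,\delta>0$ and an integer $L\ge1$. There is $\varepsilon>0$ such that w.h.p. every stable matching has the following properties.*

*(a) Every set $S$ of at most $\varepsilon n$ couples meets at most $\delta n$ edges of $\Gamma_K$, and spans at most $(1+\delta)|S|$ of them.*

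*(b) Light paths and cycles have at most $\ell_n$ edges. At most $6\rho^Ln$ couples start a light path with $L$ or more edges.*

*(c) Every cycle has an edge of height at least $\log^{-10}n$.*

*(d) The light cycles are pairwise vertex-disjoint, and every link has height greater than $\Delta_n$.*

**Proof.** We use two counts. Fix a directed graph with $v$ vertices and $m$ edges, and a set of ratio vectors of volume $\mathcal V$. By (A.1), the $\mathbf P_*$-expected number of copies with ratios in that set is at most
$$(1+o(1))^m\,n^{v-m}\,\mathcal V\prod_u\Big(\frac1n\sum_i\xi_i^{\operatorname{out}(u)}\zeta_i^{\operatorname{in}(u)}\Big),\tag{A.4}$$
where $u$ runs over the vertices. A vertex whose in-degree and out-degree are at most one contributes $1+o(1)$.

For small graphs we count in the unconditioned market. The probability that *some* stable matching with a typical profile contains a copy is at most
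$$O(\log n)\,n^{v-m}(4\log^4n)^{v+m}\,\mathcal V.\tag{A.5}$$
To see this, round $\max_ix_i$ up to a power of two, $A$. For typical profiles $A$ has $O(\log n)$ possible values, and $\max_iy_i\le A'=4\log^4n/(nA)$. For each $A$, there are at most $n^{2v}$ choices of $v$ disjoint man–woman pairs. Each pair has $X\le A$ and $Y\le A'$ with probability at most $AA'$. Given these quantiles, the ratio pairs of the $m$ edges are independent, with densities at most $AA'$. This gives (A.5).

(a) Under $\mathbf P_*$, edges belong to $\Gamma_K$ independently, with probabilities $O(\xi_i\zeta_j/n)$. A sum of independent indicators with mean $\nu$ is at least $t$ with probability at most $(e\nu/t)^t$. If $|S|=k$, Hölder's inequality bounds both $\sum_S\xi_i$ and $\sum_S\zeta_i$ by $O(n(k/n)^{1-1/b})$, for each fixed integer $b\ge2$.

Taking $b=2$, the number of edges meeting $S$ has mean $O(\sqrt\varepsilon\,n)$. For small $\varepsilon$ it exceeds $\delta n$ with probability at most $3^{-n}$, and we can sum over $S$.

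The number of edges spanned by $S$ has mean $O(k(k/n)^{1-2/b})$. Choose $b$ with $(1-2/b)(1+\delta)\ge1+\delta/2$. Some set of size $k$ then spans too many edges with probability at most $(C(k/n)^{\delta/2})^k$, where $C=C(K,\delta)$. For small $\varepsilon$, the sum over $8/\delta\le k\le\varepsilon n$ is $O(n^{-2})$. A violation with $k<8/\delta$ contains a graph with $k$ vertices and $k+1$ edges, which (A.5) excludes.

(b) By (A.4), the expected number of light paths with $\ell\ge1$ edges is at most $n\rho^\ell$, and the same bound holds for cycles. Since $\rho^{\ell_n}=n^{-4}$, the first assertion fails only on a negligible event.

Let $N$ count the couples that start a light path with between $L$ and $\ell_n$ edges, and let $R=\lceil\log^2n\rceil$. Given a sequence of $R$ such couples, choose such a path from each. Stop each path in turn when it first meets an earlier stopped path. The stopped paths are edge-disjoint, so their ratios are independent.

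Each stopped path is of one of two kinds. It may be a light path with at least $L$ edges. Otherwise it is a path, possibly without edges, of height at most $2\ell_n/c=0.08\log n$, which ends at one of at most $R(\ell_n+1)$ previously used couples. Summing over the paths one at a time,
$$\mathbf E_*N^R\le\Big(2n\rho^L+R(\ell_n+1)\,n^{0.48}\log^2n\sum_{k\ge0}0.6^k\Big)^R\le(3n\rho^L)^R.$$
So $\mathbf P_*(N>6n\rho^L)\le2^{-R}$, which is negligible.

(c) By (A.5), the probability of a violation is at most $O(\log n)\sum_{\ell\ge2}(48\log^{-2}n)^\ell=o(1)$.

(d) Suppose that two distinct light cycles meet. The shorter one contains a segment that leaves the longer one and then returns to it. So any violation of (d) produces the following graph: one light cycle, or two disjoint ones, with $\ell$ edges in all, together with a segment of $k\ge1$ further edges, attached at both ends, whose height is at most $2\ell/c+\Delta_n$.

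This graph has $m=\ell+k$ edges and $m-1$ vertices. All but at most two vertices have in-degree and out-degree one, and all degrees are bounded. For each $m$ there are $O(m^2)$ shapes, each with
$$\mathcal V\le(\rho/2)^\ell e^{12\ell/c+6\Delta_n}2^{-k}\le e^{6\Delta_n}2^{-m}.$$
By (A.4), the shapes with $m\ge\sqrt{\log n}$ have total probability
$$O\Big(n^{-1}e^{6\Delta_n}\sum_{m\ge\sqrt{\log n}}m^2\,0.6^m\Big),$$
which is negligible. By (A.5), the remaining shapes occur in some stable matching with a typical profile with probability at most $n^{-1+o(1)}$. ∎

The rest of the argument is deterministic. Consider a sequence of markets with $n\to\infty$, in each of which $\sigma_0$ is stable and has a typical profile. Call the sequence *admissible* if, for all positive integers $K$, $L$ and $1/\delta$, the conclusions of Lemma 8 hold from some point on.

**Lemma 9.** *Suppose that $\sigma_0$ is dominated by a lottery $\pi^0$ throughout an admissible sequence. Along a subsequence there are a circulation $\pi$ of total mass $n$, supported within the support of $\pi^0$, and a set of edges $E_0$, such that:*

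*(i) $\pi$ satisfies (A.3) once $p_e$ and $q_e$ are replaced by $1$ on $E_0$;*

*(ii) $\pi(E_0)=o(n)$, and $\pi(\omega>K)\le2e^{-cK}n+o(n)$ uniformly in $K$;*

*(iii) the flows $f_i=\sum_j\pi_{ij}$ satisfy $\displaystyle\lim_{\tau\to\infty}\limsup_n\frac1n\sum_if_i\mathbf 1\{f_i>\tau\}=0$.*

**Proof.** *Step 1: removing the light cycles.* Discard the diagonal of $\pi^0$. For each light cycle $C$, subtract along $C$ the smallest flow $t_C$ on its edges. The result is a circulation $\pi$ whose support contains no light cycle. Let $E_0$ consist of the edges that meet $Z$ and lie on no light cycle. By Lemma 8(d), each agent in a couple of $Z$ has exactly one edge outside $E_0$.

On each $C$, take the loser of an edge of height at least $\log^{-10}n$. By (A.3), this agent's flow on $E_0$ is at least $c\,t_C\log^{-10}n$. Hence
$$\sum_Ct_C\le(2/c)\,\pi(E_0)\log^{10}n.$$
In particular $\pi\ne0$. Rescale $\pi$ and $\pi^0$ together so that $\pi$ has mass $n$. By Lemma 8(b), $\pi^0$ then has mass at most $n\log^{12}n$. Adding the inequalities (A.3) and using $p_e+q_e\le2-e^{c\omega_e}$, we get
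$$\sum_e\pi^0_e\,e^{c\omega_e}\le2n\log^{12}n.\tag{A.6}$$

Now replace $p_e,q_e$ by $1$ on $E_0$. Agents outside $Z$ have the same flows as before, and their gains have not fallen. For an agent in $Z$ whose gain on the cycle edge is negative, reducing its flow helps. For any other agent in $Z$, all gains are now nonnegative. This proves (i). Adding the inequalities again gives
$$\sum_{e\notin E_0}\pi_e\,e^{c\omega_e}\le2n.\tag{A.7}$$

Let $Q=(13/c)\log\log n$. By (A.6), the edges higher than $Q$ contribute at most $2nQ/\log n=o(n)$ to $\sum_e\pi_e\omega_e$. Decompose $\pi$ into cycles. Each use of an edge of $E_0$ lies in a link, and a link has at most two edges in $E_0$. Lemma 8(d) and (A.7) therefore give
$$\tfrac12\Delta_n\,\pi(E_0)\le\sum_e\pi_e\omega_e\le2n/c+Q\,\pi(E_0)+o(n).$$
Since $Q=o(\Delta_n)$, we have $\pi(E_0)=O(n/\Delta_n)$ and $\sum_{E_0}\pi_e\omega_e=o(n)$. With (A.7), this proves (ii). By Cauchy–Schwarz it also shows that, for any sequence of edge sets $E$,
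$$\pi(E)=o(n)\quad\Longrightarrow\quad\sum_{e\in E}\pi_e\omega_e=o(n).\tag{A.8}$$

*Step 2: isolating the large flows.* We use the argument of the biting lemma (Brooks and Chacon, 1980). Write $f(S)=\sum_{i\in S}f_i$. Pass to a subsequence along which $f(\{i:f_i>\tau\})/n$ has a limit $\beta(\tau)$ for each integer $\tau$. Let $\beta=\lim_{\tau\to\infty}\beta(\tau)$. We must show that $\beta=0$.

Choose $\tau_n\to\infty$ so slowly that $H=\{i:f_i>\tau_n\}$ has $f(H)/n\to\beta$. Then $|H|=o(n)$. Moreover,
$$|S|=o(n),\ \ S\cap H=\emptyset\quad\Longrightarrow\quad f(S)=o(n),\tag{A.9}$$
because $\limsup f(S)/n\le\beta(\tau)-\beta$ for every $\tau$.

For fixed $K$, Lemma 8(a) shows that $H$ has $o(n)$ neighbors in $\Gamma_K$. By (A.9) and (ii), the edges with exactly one end in $H$ thus carry mass $o(n)$.

Let $K_n\to\infty$ so slowly that, uniformly over $S\subseteq H$, the set $S$ spans at most $(1+o(1))|S|$ edges of $\Gamma_{K_n}$. Let $E_H$ consist of the edges of $\Gamma_{K_n}\setminus E_0$ with both ends in $H$. The other edges that meet $H$ carry mass $o(n)$, so $\pi(E_H)=\beta n+o(n)$.

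Apply the bound on spanned edges to $S=\{i\in H:f_i>t\}$, and integrate over $t>0$. This gives $\sum_{(i,j)\in E_H}\min(f_i,f_j)\le\beta n+o(n)$. The numbers $d_e=\min(f_i,f_j)-\pi_e\ge0$ therefore satisfy
$$\sum_{e\in E_H}d_e=o(n).\tag{A.10}$$

*Step 3: an upper bound on cost.* Say that $e=(i,j)\in E_H$ is *owned* by man $i$ if $f_i\le f_j$, and by woman $j$ otherwise. The owner's other edges carry a total flow of $d_e$. We bound $c\sum_{E_H}\pi_e\omega_e$ by splitting $E_H$ into three classes.

In the first class, the loser of $e$ is its owner. Then (i) gives $c\,\pi_e\omega_e\le d_e$, so the class contributes $o(n)$.

In the second class, the loser does not own $e$ but owns another edge. These edges have total mass at most $\sum_{E_H} d_e=o(n)$. By (A.8), the class contributes $o(n)$.

In the third class, the loser owns no edge. Add the inequalities (i) over all agents in $H$ who own no edge. The contribution of the class is at most the total flow on which these agents have a positive gain. Edges outside $E_H$ account for $o(n)$ of this flow. If such an agent gains on $e\in E_H$, then the other agent is both the loser and the owner of $e$. So $e$ is counted once and belongs to the first class. Edges of the first class with $\omega_e>\eta'$ have mass at most $\sum_{E_H} d_e/(c\eta')=o(n)$.

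Altogether, $c\sum_{E_H}\pi_e\omega_e\le\pi(E_H\cap\{\omega\le\eta'\})+o(n)$. By the definition of cost,
$$\sum_{e\in E_H}\pi_ew_e\le-\eta\beta n+o(n).\tag{A.11}$$

*Step 4: a lower bound on cost.* Let $H'\supseteq H$ be the set of couples from which a light path in the support of $\pi$, possibly without edges, leads to $H$. Fix $L$. A couple in $H'$ either starts a light path with at least $L$ edges, or is within $L$ steps of $H$ in $\Gamma_{2L/c}$. Lemma 8(a) and (b) give $|H'|\le6\rho^Ln+o(n)$. As $L$ is arbitrary, $|H'|=o(n)$. By (A.9), $f(H'\setminus H)=o(n)$.

For $i\in H'$, let $-\Phi_i\le0$ be the least cost of a path from $i$ to $H$ in the support of $\pi$. Put $\Phi_i=0$ elsewhere. All cycles in the support have positive cost, so allowing walks would not lower these minima. Hence each edge $e=(i,j)$ of the support satisfies
$$\Phi_j-\Phi_i\le w_e\,\mathbf 1\{j\in H'\}.$$
Multiply by $\pi_e$ and sum. The left side vanishes because $\pi$ is a circulation. The edges that end in $H'$ and lie outside $E_H$ carry mass $o(n)$. By (A.8), we conclude that $\sum_{E_H}\pi_ew_e\ge-o(n)$. Together with (A.11), this gives $\beta=0$. ∎

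Suppose now that Theorem 5(ii) is false. For every $k$, the probability that a set of at most $n/k$ couples can improve on some stable matching does not tend to zero. By Lemmas 6 and 8, we can select an admissible sequence in which a set $B$ of $o(n)$ couples can improve. Lemma 9 gives a circulation with $f(B)=n$, which contradicts part (iii) of that lemma. ∎

### A.4 Proof of Theorem 3

Let $\delta=1/20$ and $\Lambda=\{\frac14,\frac34,\frac32,3\}$. For fixed $K$, define $T^0_i=0$ and
$$T_i^{k+1}=\max\Big\{0,\ \delta+\min_{\lambda\in\Lambda}\ \max_{e=(i,j)\in\Gamma_K}\big[\lambda(1-r_e^2)+(1-s_e^2)+T_j^k\big]\Big\},\tag{A.12}$$
where an empty maximum is $-\infty$. Clearly $0\le T_i^k\le5k$. This is value iteration, as in dynamic programming, for the inequalities (2.1) with quadratic loss. Each man chooses the weight that makes his own $T_i$ smallest.

**Lemma 10.** *For fixed $k$ and $K$, w.h.p. every stable matching has $\sum_iT_i^k\le2n$.*

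**Proof.** We first run the recursion on a limiting tree, following the method of Aldous and Steele (2004). Each vertex has an independent standard exponential type $\xi$. Given its type, the ratios of the edges to its children form a Poisson process of intensity $\xi$ on $[0,e^K]^2\setminus[0,1]^2$. We claim that the value at the root satisfies
$$\mathbf P(T^k>z)\le e^{-z}\quad\text{for all real }z.\tag{A.13}$$

This is clear for $k=0$, and for $z<0$. Assume it for $k$, fix $z\ge0$, and put $h=e^{\delta-z}$. Say that a child *excludes* $\lambda$ if its bracket in (A.12) exceeds $z-\delta$. Then $T^{k+1}\le z$ exactly when some $\lambda\in\Lambda$ is not excluded. Define
$$I_0(\lambda)=\int_0^1e^{\lambda(1-r^2)}dr=\sum_{m\ge0}\frac{(2\lambda)^m}{(2m+1)!!},\qquad I_1(\lambda)=\int_1^\infty e^{\lambda(1-r^2)}dr=\frac{e^\lambda}2\sqrt{\frac{\pi}{\lambda}}-I_0(\lambda).$$
The following values are rounded up.

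| $\lambda$ | $1/4$ | $3/4$ | $1$ | $3/2$ | $3$ |
|---|---|---|---|---|---|
| $I_0(\lambda)$ | 1.1846 | 1.6884 | 2.0301 | 2.9730 | 10.1301 |
| $I_1(\lambda)$ | 1.0913 | 0.4781 | 0.3790 | 0.2701 | 0.1471 |

Condition on the type $\xi$ of the root. By (A.13), the number of children with $r<1$ that exclude $\lambda$ is Poisson with mean at most $\xi h\,I_0(\lambda)I_1(1)$. For children with $r>1$ the mean is at most $\xi h\,I_1(\lambda)(I_0(1)+I_1(1))$. At the $m$th element of $\Lambda$, these means are at most $\xi ha_m$ and $\xi hb_m$ respectively, where
$$a=(0.45,\ 0.64,\ 1.14,\ 3.84),\qquad b=(2.63,\ 1.16,\ 0.66,\ 0.36).$$

A child with $r<1$ excludes a final segment of $\Lambda$, and a child with $r>1$ excludes an initial segment. Let $J$ be the largest index not excluded by children of the first kind, or $0$ if there is none. Let $J'$ be the smallest index not excluded by children of the second kind, or $5$ if there is none. Given $\xi$, these are independent, and
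$$\mathbf P(J\ge m\mid\xi)\ge e^{-\xi ha_m},\qquad \mathbf P(J'\le m\mid\xi)\ge e^{-\xi hb_m}.$$
The probability that $J'\le J$ is smallest when all these bounds are equalities. Evaluating it in that case and averaging over $\xi$, we obtain
$$\mathbf P(T^{k+1}\le z)\ge\sum_{m=1}^4\frac1{1+h(a_m+b_m)}-\sum_{m=2}^4\frac1{1+h(a_m+b_{m-1})}.$$
Equivalently, $\mathbf P(T^{k+1}>z)/h$ is at most
$$\frac{1.8}{1+1.8h}-\frac{0.19}{(1+3.08h)(1+3.27h)}-\frac{0.5}{(1+1.8h)(1+2.3h)}-\frac{0.3}{(1+4.2h)(1+4.5h)}.$$

Put $t=1/(1+3h)$. The first term equals $9t/(3+2t)$, which is at most $\frac12+\frac43t$ because $(4t-3)^2\ge0$. The other three denominators are at most $(1+\theta h)^2$, with $\theta=3.175$, $2.05$ and $4.35$. The average of these values of $\theta$, weighted by the numerators, is less than $3$. By Jensen's inequality, the three subtracted terms add up to at least $0.99t^2$. Hence
$$\mathbf P(T^{k+1}>z)\le h\big(\tfrac12+\tfrac43t-0.99t^2\big)\le0.95\,h\le e^{-z}.$$
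This proves (A.13). In particular, $\mathbf E\,T^k\le1$ on the tree.

Return to the market, under $\mathbf P_*$. Draw $R=\lceil\log^2n\rceil$ independent uniform couples. Starting from each in turn, explore $\Gamma_K$ to depth $k$, revealing only the outgoing edges of visited couples. Abandon an exploration if it reaches a couple already visited, in this or an earlier exploration, or if it would visit more than $\log n$ couples. Give it the score $5k$ if it is abandoned, and the value $T^k$ of its starting couple otherwise.

At most $R\log n$ couples are ever visited. The outgoing edges of the other couples remain independent of the past, with law (A.1). By Lemma 6, the visited couples carry a vanishing share of $\sum_j\zeta_j$. Thus the edges leaving a new couple of type $\xi$ converge to a Poisson process of intensity $\xi$. Their endpoints are sampled in proportion to $\zeta_j$. This leaves the limiting law of $\xi_j$ exponential, because $\xi$ and $\zeta$ are independent in the limit.

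It follows that, uniformly in the past, each exploration converges in law to the first $k$ generations of the tree, and is abandoned with probability $o(1)$. On a given finite tree, $T^k$ is a continuous function of the ratios, bounded by $5k$. So each conditional expected score is at most $1+o(1)$, and
$$\mathbf E_*\Big(\frac1n\sum_iT_i^k\Big)^R\le(1+o(1))^R.$$
By Markov's inequality, the event $\sum_iT^k_i>2n$ is negligible. ∎

Suppose that Theorem 3 is false. We can then select an admissible sequence in which $\sigma_0$ is dominated, and in which the conclusion of Lemma 10 eventually holds for each pair of integers $k,K$. Take $\pi$, $E_0$, $f$ and the modified gains from Lemma 9.

By Lemma 9(iii), there is $\tau$ such that eventually $f(\{i:f_i>\tau\})\le\delta n/20$. Fix an integer $k>8\tau/\delta$. For every fixed $K$ we eventually have
$$\sum_if_iT_i^k\le2\tau n+5k\cdot\frac{\delta n}{20}<\frac{k\delta n}2.\tag{A.14}$$

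Call an edge $(i,j)$ *ordinary* if it lies in $\Gamma_K\setminus E_0$ and $\xi_i,\zeta_j\le K$. At most $2n/K$ couples have $\xi_i>K$ or $\zeta_i>K$. By Lemma 9(ii) and (iii), we can fix $K$ so large that the edges that are not ordinary eventually carry mass at most $\delta n/(20(k+1))$.

On ordinary edges $x_i,y_j\to0$ and the ratios are bounded. So $p_e=1-r_e^\alpha+o(1)$ and $q_e=1-s_e^\alpha+o(1)$, uniformly. Since $\alpha\ge2$,
$$\tfrac2\alpha\,p_e\le1-r_e^2+o(1),\qquad\tfrac2\alpha\,q_e\le1-s_e^2+o(1).$$
For $t<k$, let $\lambda_i$ attain the minimum in the definition of $T_i^{t+1}$. For $e=(i,j)$, the quantity
$$\tfrac2\alpha(\lambda_ip_e+q_e)+T_j^t-T_i^{t+1}+\delta$$
is at most $o(1)$ on ordinary edges, and at most $5(k+1)$ on all others. Multiply it by $\pi_e$ and sum over edges. The terms in $p$ and $q$ have a nonnegative sum, by Lemma 9(i). As $\pi$ is a circulation of mass $n$, we get
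$$\sum_if_iT_i^{t+1}-\sum_if_iT_i^t\ge\delta n-\frac{\delta n}4-o(n)\ge\frac{\delta n}2.$$
Adding over $t=0,\dots,k-1$ contradicts (A.14). ∎
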